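\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\wh}{\widehat}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }
\makeatletter
\renewcommand{\@biblabel}[1]{}
\makeatother
\begin{document}

\begin{center}
{\Large Recovering a Tail Index Hidden by Heavier-Tailed Contamination:
Minimax Rates under Random Censoring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\smallskip

\noindent When a fixed proportion of a Pareto-type sample is replaced by draws
with heavier tails, consistent tail index estimators, robust or not, converge
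to the index of the contamination. We show that the index of the
uncontaminated distribution can still be recovered, under weak or strong
random right censoring, and we determine how fast. The contaminating tail may
be any mixture of power laws, up to a remainder of a given order that is
smaller than the target tail. The estimator is a generalized eigenvalue of a
regularized pair of Hankel matrices built from the Nelson--Aalen estimator. It
does not use the contamination proportion, the censoring strength or the
number $m$ of contaminating components. It attains the minimax rate
simultaneously for all $0\leq m\leq\infty$, with constants that do not depend
on $m$. The rate is an explicit power of the sample size $n$ for fixed $m$, and
it is $(\log n)^{-2}$ for $m\geq\log n$. For a fixed finite mixture we obtain
a faster rate, allow expansion terms of either sign, and adapt to the order of
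the remainder.

\section{\textbf{Introduction}}

\noindent Large insurance claims and long lifetimes are often recorded only up
to a policy limit or the end of a follow-up period. The records may also mix
the population of interest with other populations that produce more extreme
values. Censoring then removes part of the tail, and contamination dominates
what is left. This paper asks whether the tail index of the population of
interest can be estimated in that situation.

Let $X_{1},\dots,X_{n}$ be independent copies of a positive random variable $X$
with continuous cumulative distribution function (cdf) $F$. They are censored by
an independent sample $Y_{1},\dots,Y_{n}$ with cdf $G$, so that the data are
\[
Z_{i}:=\min(X_{i},Y_{i}),\qquad\delta_{i}:=\mathbb{I}_{\{X_{i}\leq Y_{i}\}}.
\]
In the usual setting, $\Fb:=1-F$ and $\Gb:=1-G$ are regularly varying with tail
indices $\gamma_{1}$ and $\gamma_{2}$. The limiting share of uncensored extremes
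is $p:=\gamma_{2}/(\gamma_{1}+\gamma_{2})$, and censoring is called weak if
$p>1/2$ and strong otherwise. Write $Z_{1:n}\leq\dots\leq Z_{n:n}$ for the
order statistics and $\delta_{[i:n]}$ for their indicators. \cite{EFG08} studied
the censored version
\[
\wh{\gamma}_{1}^{(\mathrm{EFG})}:=
\frac{\sum_{i=1}^{k}\log(Z_{n-i+1:n}/Z_{n-k:n})}{\sum_{i=1}^{k}\delta_{[n-i+1:n]}}
\]
of the estimator of \cite{Hill75}. Kaplan--Meier integrals were used by
\cite{WW14} and \cite{BR23}, and Nelson--Aalen integrals by \cite{MNS25} and,
for all $p$, by \cite{NGM26}.

Robust estimators have been derived from the density power divergence of
\cite{Basu98}; see \cite{KL08} and \cite{DGG13,DGG21}. The trimmed Hill
estimator of \cite{BKS19} keeps the optimal rate when a vanishing fraction of
the data is corrupted. Our starting point is the minimum density power
divergence (MDPD) estimator for censored data of \cite{GNM25}. Its theory
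assumes $p>1/2$ and no contamination. Its robustness is assessed by simulation,
with $X$ drawn before censoring from
\begin{equation}
F_{\epsilon}=(1-\epsilon)F+\epsilon F_{c},\label{mix}
\end{equation}
where $\epsilon$ is $0.15$ or $0.40$ and $F_{c}$ has tail index
$\gamma_{c}>\gamma_{1}$. The quantity to be estimated is still $\gamma_{1}$.

This design raises a problem that downweighting does not solve. The mixture
(\ref{mix}) is itself of Pareto type, with index $\gamma_{c}$. Hence any of the
estimators above converges to $\gamma_{c}$ whenever its consistency theorem
applies to $(F_{\epsilon},G)$. A robust estimator may be less biased in small
samples, but above a high threshold almost every observation is a contaminant.

We construct an estimator that converges to $\gamma_{1}$, and we find the
minimax rate. Suppose that $F_{c}$ has at most $m$ Pareto components, whose
indices may be arbitrarily close to $\gamma_{1}$. For $m\geq1$ the rate is
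\begin{equation}
v_{n,m}:=\frac{\max\{n^{-\kappa_{1}/(2m+1)},\ n^{-\kappa_{0}/(2m-1)}\}}
{\min(m,\log n)^{2}},\label{rate}
\end{equation}
with explicit exponents $\kappa_{0}<\kappa_{1}$. The upper and lower bounds match
up to constants that are free of $m$. They include continuous mixtures
($m=\infty$), and one estimator attains all of them. There is no restriction on
$p$, and the contaminants may be in the majority. To our knowledge, no uniformly
consistent estimator was previously available in this setting, even for complete
data.

Three lines of earlier work are closest. First, without contamination or
censoring the minimax rate is due to \cite{HW84}; see also \cite{CK15}. If
exactly one contaminant is known to be present, then $\gamma_{1}$ can be read from
the first- and second-order parameters of $F_{\epsilon}$, which were estimated
for complete data by \cite{FGH03} and \cite{PQ04}.

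Second, Hankel matrices are a classical tool for finite mixtures
\citep{Lindsay89,DG97}. The matrix pencil method of \cite{HS90} was analysed for
exponential mixtures with a given number of components by \cite{KKMMR18}. For
exact mixtures of $m+1$ components, \cite{HK18} and \cite{WY20} established the
rate $n^{-1/(4m+2)}$. The root of order $2m+1$ in (\ref{rate}) has the same
origin.

Third, \cite{CDRV21} estimated the smallest mean in a Gaussian sample with
one-sided contamination, and obtained the rate $(\log n)^{-3/2}$ for a fixed
proportion of outliers. From them and from \cite{WY20} we borrow the use of test
polynomials for upper bounds and of moment matching for lower bounds.

The tail problem differs from these mixture problems because the mixture form
holds only asymptotically. It is accurate only at high levels, where the
contaminants can outweigh the target by a power of $n$ and where censoring
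inflates the noise. The test polynomials must therefore suppress the
contaminants and the nonparametric remainder at once. The noise level also
depends on the heaviest contaminant, which produces the second term in
(\ref{rate}).

Section \ref{sec2} defines the model and the estimator, and Section \ref{sec3}
states the results. Section \ref{sec4} applies them to the scenarios of
\cite{GNM25}, and Section \ref{sec5} concludes. The proofs are in Section
\ref{sec6}, and the instrumental results are in Appendix A.

\section{\textbf{Contamination model and Hankel estimator}}\label{sec2}

\noindent It is convenient to work with the exponent $a:=1/\gamma_{1}$. From now
on, $X$ has the continuous cdf $F_{\epsilon}$. We assume that, for some $b>a$,
$g\geq0$ and $K\geq4$,
\begin{align}
\Big|\Fb_{\epsilon}(x)-wx^{-a}-\int x^{-s}\,\nu(ds)\Big|&\leq Kx^{-b},
\qquad x\geq1,\label{A}\\
\Gb(x)&\geq K^{-1}x^{-g},\qquad x\geq1,\label{B}
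\end{align}
where $w>0$ and $\nu$ is a finite measure on $(0,a)$. In model (\ref{mix}),
condition (\ref{A}) holds with $w=(1-\epsilon)c_{F}$ and $\nu=\epsilon\nu_{c}$
whenever
\[
\Fb(x)=c_{F}x^{-a}+O(x^{-b}),\qquad
\Fb_{c}(x)=\int x^{-s}\,\nu_{c}(ds)+O(x^{-b}).
\]
Condition (\ref{B}) holds for every regularly varying $\Gb$ and every
$g>1/\gamma_{2}$. It holds with $g=1/\gamma_{2}=a(1-p)/p$ if
$x^{1/\gamma_{2}}\Gb(x)$ has a positive limit. We allow $Y=\infty$, so that $g=0$
covers complete data.

Fix $0<a_{0}<a_{1}<b$. For $m\in\{0,1,\dots,\infty\}$, let $\cP_{m}$ be the
class of all $(F_{\epsilon},G,a,w,\nu)$ satisfying (\ref{A}) and (\ref{B}) such
that
\begin{itemize}
\item $a_{0}<a\leq a_{1}$ and $K^{-1}\leq w\leq K$;
\item $\nu$ is a positive measure on $[a_{0},a)$ with mass at most $K$ and at
most $m$ support points. For $m=\infty$ the number of support points is
unrestricted.
\end{itemize}

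The inequality $a<b$ cannot be dropped. By Proposition \ref{prop1}, if the
contaminating tail is specified only up to $O(x^{-b})$, then every target
exponent in $[b,\infty)$ is compatible with the same data, even when $\epsilon$
is known. Some information on $b$ is also indispensable. A tail
$\epsilon x^{-s}+(1-\epsilon)x^{-a}$ with $s<a$ can be read either as a
contaminated tail of exponent $a$ or as a clean tail of exponent $s$. The two
readings correspond to $b>a$ and to $s<b\leq a$.

\subsection{Estimator of $\gamma_{1}$ for right-censored data}

Put $\theta:=e^{-a}$ and $r:=e^{-b}$, and let $\mu$ be the measure obtained by
mapping $\nu$ through $s\mapsto e^{-s}$ and adding an atom of mass $w$ at
$\theta$. By (\ref{A}),
\begin{equation}
S_{j}:=\Fb_{\epsilon}(e^{j})\quad\text{satisfies}\quad
\Big|S_{j}-\int t^{j}\mu(dt)\Big|\leq Kr^{j},\qquad j=0,1,\dots\label{mom}
\end{equation}
The tail probabilities on a geometric grid are thus approximate moments of
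$\mu$. The target $\theta$ is the left endpoint of $\mu$, that is, the largest
$y$ such that $\int(t-y)q(t)^{2}\mu(dt)\geq0$ for all real polynomials $q$. We
apply this criterion to estimated moments, with an allowance for their errors.

Define the Nelson--Aalen estimates and the exceedance counts
\[
\wh{S}_{j}:=\exp\Big\{-\sum_{i:\,Z_{i:n}\leq e^{j}}
\frac{\delta_{[i:n]}}{n-i+1}\Big\},\qquad k_{j}:=\#\{i:Z_{i}>e^{j}\}.
\]
We stop at the level where the sampling error, roughly $S_{j}/\sqrt{k_{j}}$,
overtakes $r^{j}$:
\begin{equation}
J:=\min\big\{j\geq1:\ k_{j}<(\wh{S}_{j-1}/r^{j-1})^{2}\big\},\qquad
L:=\lfloor J/2\rfloor-1.\label{J}
\end{equation}
With indices $0\leq i,l\leq L$, form the matrices
\[
\mathbf{H}_{0}:=(\wh{S}_{i+l}),\qquad\mathbf{H}_{1}:=(\wh{S}_{i+l+1}),\qquad
\boldsymbol{\Omega}:=\operatorname{diag}\big((L+1-i)^{2}r^{2i}\big).
\]
Given $\lambda>0$, let $\iota(y)$ be the number of negative eigenvalues of
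$\mathbf{H}_{1}+\lambda\boldsymbol{\Omega}-y\mathbf{H}_{0}$, counted with
multiplicity. The estimator is
\begin{equation}
\wh{\theta}:=\inf\{y\in[r,1]:\ \iota(y)>\iota(r)\},\qquad
\wh{a}:=-\log\wh{\theta},\qquad\wh{\gamma}_{1}:=1/\wh{a}.\label{est}
\end{equation}
Here $\inf\emptyset:=1$, and we set $\wh{\theta}:=r$ if $J=1$. Apart from these
two cases, $\wh{\theta}$ solves
$\det(\mathbf{H}_{1}+\lambda\boldsymbol{\Omega}-y\mathbf{H}_{0})=0$. The only
inputs are $b$ and $\lambda$, and $\lambda$ controls the confidence level. For
$L=0$ and $\lambda=0$ the root is the ratio $\wh{S}_{1}/\wh{S}_{0}$ of two tail
probabilities, the kind of statistic used by \cite{CK15}.

\section{\textbf{Consistency and minimax optimality}}\label{sec3}

\noindent Unless stated otherwise, $c$, $C$ and $n_{0}$ are positive constants
that depend only on $(a_{0},a_{1},b,g,K)$ and may change from line to line. They
never depend on $n$, $m$ or $\lambda$. We state the bounds for $a-\wh{a}$. Once
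such a bound is below $a/2$, it gives
$0\leq\wh{\gamma}_{1}-\gamma_{1}\leq2\gamma_{1}^{2}(a-\wh{a})$.

\begin{theorem}[Consistency]\label{TH1}
Let $\lambda\geq8K$ and $n\geq n_{0}$. For every member of $\cP_{\infty}$, with
probability at least $1-C\lambda^{-2}-Cn^{-c}$,
\begin{equation}
0\leq a-\wh{a}\leq\frac{C}{(\log n)^{2}}\int n^{-c(a-s)}\,\nu(ds)
+C\lambda n^{-c}.\label{cons}
\end{equation}
In particular, for $\lambda=\log n$ we have
$\wh{\gamma}_{1}\overset{\mathbf{P}}{\rightarrow}\gamma_{1}$ uniformly over
$\cP_{\infty}$.
\end{theorem}

\noindent Thus $\gamma_{1}$ is identifiable in $\cP_{\infty}$. If the support of
$\nu$ stays away from $a$, the rate is polynomial even for a continuous mixture.
The sign in (\ref{cons}) makes $\wh{\gamma}_{1}$ an upper confidence bound for
$\gamma_{1}$, in the spirit of the one-sided inference of \cite{Donoho88}.

For the main result, put
\[
\kappa(a,s):=\frac{b-a}{2b+g-s},\qquad\kappa_{1}:=\kappa(a_{1},a_{1}),\qquad
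\kappa_{0}:=\kappa(a_{1},a_{0}).
\]
Define $v_{n,m}$ by (\ref{rate}) for $1\leq m<\infty$, and set
$v_{n,0}:=n^{-\kappa_{1}}$ and $v_{n,\infty}:=(\log n)^{-2}$.

\begin{theorem}[Minimax rate]\label{TH2}
Let $n\geq n_{0}$ and $m\in\{0,1,\dots,\infty\}$.

\noindent(i) Let $\lambda\geq8K$. For every member of $\cP_{m}$, with probability
at least $1-C\lambda^{-2}-Cn^{-c}$,
\[
0\leq a-\wh{a}\leq C\lambda\,v_{n,m}.
\]
(ii) For every $\alpha\in(0,1/2)$ there is $c_{\alpha}>0$, independent of $n$ and
$m$, such that
\[
\inf_{\widetilde{a}}\ \sup_{\cP_{m}}\ \mathbf{P}
\big\{|\widetilde{a}-a|\geq c_{\alpha}v_{n,m}\big\}\geq\alpha,
\]
where the infimum is over all estimators. The same holds for the estimation of
$\gamma_{1}$. It also holds when $G$ and the proportion $\epsilon\in(0,1/2]$ in
(\ref{mix}) are known, with $c_{\alpha}$ then depending on $\epsilon$.
\end{theorem}

\noindent At any given confidence level, a sufficiently large constant $\lambda$
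therefore gives an estimator that is rate optimal on all the classes $\cP_{m}$ at
once. Not knowing $m$ costs no logarithmic factor.

For $m=g=0$ we recover the rate of \cite{HW84}. The first term in the maximum in
(\ref{rate}) arises when all $m$ contaminants are close to the target. The second
arises when $m-1$ of them are close and the remaining one is as heavy as
possible. The second term is the larger exactly when
$2m(a_{1}-a_{0})>4b+2g-a_{0}-a_{1}$.

For $m\geq\log n$, censoring affects only the constants. If in addition the mass
of $\nu$ is at most $\epsilon\leq1/2$, then (\ref{cons}) and (\ref{sep}) below
show that, as $n\rightarrow\infty$, the optimal error is of order
$\epsilon/(\log n)^{2}$ with constants free of $\epsilon$.

The least favourable mixtures change with $n$. For a fixed finite mixture, the
same estimator converges faster, and $\nu$ need not be positive. This matters
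because Burr, Fr\'echet, Student and generalized Pareto tails have expansions in
powers with coefficients of both signs, and the higher-order terms of a
contaminant may be heavier than the target.

We can also dispense with the best value of $b$, provided that one valid value
$b_{0}\in(a,b]$ is known. Let $b_{i}:=b_{0}+i/\log n$ for integers
$0\leq i\leq(\log n)^{2}$. Compute $L_{i}$ and $\wh{a}_{i}$ from (\ref{J}) and
(\ref{est}), with $b_{i}$ in place of $b$ and $\lambda=\log n$. Put
\[
I_{i}:=\big[\wh{a}_{i},\ \wh{a}_{i}+(\log n)^{2}e^{-2L_{i}(b_{i}-\wh{a}_{0})}\big].
\]
Let $\wh{a}^{\ast}$ be the left endpoint of the last nonempty set in the sequence
$I_{0}\cap\dots\cap I_{i}$. This is the method of \cite{Lepski90}, in the form
given by \cite{GN97}.

\begin{theorem}[Fixed mixtures]\label{TH3}
Fix $(F_{\epsilon},G)$ satisfying (\ref{A}) and (\ref{B}), where $w>0$ and $\nu$
has nonzero masses $w_{1},\dots,w_{m}$, of any sign, at points
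$0<s_{1}<\dots<s_{m}<a$. Put $\sigma:=s_{1}$, or $\sigma:=a$ if $m=0$. In this
theorem the constants may depend on $(F_{\epsilon},G)$, and hence on $m$, and on
$b_{0}$.

\noindent(i) If $8K\leq\lambda\leq\log n$ and $n\geq n_{0}$, then, with
probability at least $1-C\lambda^{-2}-Cn^{-c}$,
\[
0\leq a-\wh{a}\leq C\lambda\,n^{-\kappa(a,\sigma)}.
\]
(ii) With probability tending to one,
$|\wh{a}^{\ast}-a|\leq C(\log n)^{2}\,n^{-\kappa(a,\sigma)}$.
\end{theorem}

\noindent The exponent $\kappa(a,\sigma)$ cannot be improved uniformly over the
remainders in (\ref{A}) and over target exponents near $a$. This is so even with
a single, completely known contaminant; see the end of Section \ref{lower}.

\section{\textbf{Application to the Burr and Fr\'echet scenarios}}\label{sec4}

\noindent\cite{GNM25} take $(\gamma_{1},\gamma_{c})=(0.3,0.6)$ or $(0.5,0.8)$.
The censoring law is in the same family as $F$, so (\ref{B}) holds with
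$g=a(1-p)/p$. Theorem \ref{TH3} covers all their configurations.

\subsection{Scenario S1 (Burr)}
The tail with index $\gamma$ is
$(1+x^{4})^{-1/(4\gamma)}=x^{-1/\gamma}+O(x^{-1/\gamma-4})$. Hence (\ref{A})
holds with $w=1-\epsilon$ and $b=4+1/\gamma_{c}>a$.

\subsection{Scenario S2 (Fr\'echet)}
The tail is $x^{-1/\gamma}-\frac12x^{-2/\gamma}+O(x^{-3/\gamma})$. For the pair
$(0.5,0.8)$ we may take $w=1-\epsilon$ and $b=5/2$. For $(0.3,0.6)$, the second
term of the contaminant has the same exponent as the target. Then (\ref{A}) holds
with $b=5$ and $w=1-3\epsilon/2$, which is positive for both values of
$\epsilon$.

\medskip
Table \ref{Tab1} lists the exponents $\kappa(a,\sigma)$ with
$\sigma=1/\gamma_{c}$. The last column uses the censoring level estimated by
\cite{GNM25} for the Australian AIDS data. The exponents are small, so accurate
recovery may need much larger samples than the $n=1000$ used in their study.

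\begin{table}[h]
\centering
\begin{tabular}{c|c|c|ccc}
Scenario & $(\gamma_{1},\gamma_{c})$ & $b$ & $p=0.70$ & $p=0.55$ & $p=0.29$\\\hline
S1 & $(0.3,0.6)$ & $17/3$ & $0.210$ & $0.188$ & $0.131$\\
S1 & $(0.5,0.8)$ & $21/4$ & $0.322$ & $0.299$ & $0.230$\\
S2 & $(0.3,0.6)$ & $5$ & $0.171$ & $0.151$ & $0.101$\\
S2 & $(0.5,0.8)$ & $5/2$ & $0.109$ & $0.093$ & $0.058$
\end{tabular}
\medskip
\caption{Exponents of the convergence rate in Theorem \ref{TH3}.}\label{Tab1}
\end{table}

\section{\textbf{Conclusion}}\label{sec5}

\noindent A fixed proportion of heavier-tailed contamination changes the tail
index of the data. The original index remains estimable when the contaminating
tail is a mixture of powers up to a remainder that is lighter than the target. We
have found the optimal rate for every number of contaminants and every strength
of polynomial censoring, and a single estimator that attains it.

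The method needs one valid remainder exponent, and some input of this kind is
unavoidable. The results concern rates: we have not optimized the constants or
studied the estimator numerically. The practical choice of $\lambda$ and of the
grid, and contamination that acts after censoring, are not treated here.

\section{\textbf{Proofs}}\label{sec6}

\subsection{Proof of Theorem \ref{TH1} (Consistency)}\mbox{}

\step{Step 1: The good event.}
Let $M_{j}:=\int t^{j}\mu(dt)$. Let $\sigma$ be the smallest point of the support
of $\nu$, with $\sigma:=a$ if $\nu=0$. Then
\[
K^{-1}e^{-a_{1}j}\leq M_{j}\leq2Ke^{-\sigma j},\qquad
M_{l}\geq e^{-a_{1}(l-j)}M_{j}\quad(l\geq j).
\]
Since $b>a_{1}$, (\ref{mom}) gives $|S_{j}-M_{j}|\leq M_{j}/2$ for all $j$ at
least some constant $j_{0}$. For $j<j_{0}$ we have $M_{j_{0}}/2\leq S_{j}\leq1$.
Hence $cM_{j}\leq S_{j}\leq CM_{j}$ for all $j$, and Lemma \ref{lemma1} applies.
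Recall that $J-3\leq2L\leq J-2$ and $K\leq\lambda/8$. With probability at least
$1-C\lambda^{-2}-Cn^{-c}$, we therefore have
\begin{gather}
|\wh{S}_{j}-M_{j}|\leq\lambda r^{j}/4\qquad(0\leq j\leq2L+1),\label{E1}\\
c\log n\leq L\leq C\log n,\qquad
\eta:=(r/\theta)^{2L}\leq Cn^{-\kappa(a,\sigma)}.\label{E2}
\end{gather}
The rest of the argument is deterministic and takes place on this event.

\step{Step 2: A basic inequality.}
For a real polynomial $q(t)=\sum_{i=0}^{L}q_{i}t^{i}$, put
\[
\|q\|^{2}:=\sum_{i=0}^{L}(L+1-i)^{2}r^{2i}q_{i}^{2},\qquad
B_{y}(q):=\sum_{i,l=0}^{L}q_{i}q_{l}(\wh{S}_{i+l+1}-y\wh{S}_{i+l})
+\lambda\|q\|^{2}.
\]
Then $B_{y}$ is the quadratic form of
$\mathbf{H}_{1}+\lambda\boldsymbol{\Omega}-y\mathbf{H}_{0}$. Let $0\leq y\leq1$.
By (\ref{E1}) and the Cauchy--Schwarz inequality, replacing $\wh{S}$ by $M$
changes $B_{y}(q)$ by at most
\[
\frac{\lambda}{2}\Big(\sum_{i}|q_{i}|r^{i}\Big)^{2}
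\leq\frac{\lambda}{2}\cdot\frac{\pi^{2}}{6}\|q\|^{2}\leq\lambda\|q\|^{2}.
\]
Consequently,
\begin{equation}
\int(t-y)q^{2}\,d\mu\leq B_{y}(q)\leq\int(t-y)q^{2}\,d\mu+2\lambda\|q\|^{2}.
\label{sand}
\end{equation}
The left inequality shows that $\iota(y)=0$ on $[r,\theta]$, so
$\wh{\theta}\geq\theta$. The form $B_{y}$ is positive semidefinite for
$r\leq y<\wh{\theta}$, and by continuity also for $y=\wh{\theta}$. The right
inequality then gives
\[
(\wh{\theta}-\theta)\int q^{2}d\mu\leq\int(t-\theta)q^{2}d\mu+2\lambda\|q\|^{2}.
\]
If $q(\theta)=1$, then $\int q^{2}d\mu\geq w\geq1/K$. Also
$a-\wh{a}\leq(\wh{\theta}-\theta)/\theta$. Thus, for every $q$ of degree at most
$L$ with $q(\theta)=1$,
\begin{equation}
0\leq a-\wh{a}\leq C\Big\{\int(t-\theta)q(t)^{2}\mu(dt)+\lambda\|q\|^{2}\Big\}.
\label{basic}
\end{equation}
We bound the last term by Parseval's identity. If $q_{i}=0$ for all $i<L-l$, then
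\begin{equation}
\|q\|^{2}\leq(l+1)^{2}\max_{z\in\mathbb{C},\,|z|=r}|q(z)|^{2}.\label{pars}
\end{equation}

\step{Step 3: Choice of the polynomial.}
Let $R:=e^{a_{1}}$. The disc $\{|u|\leq e^{a_{1}-b}\}$ and the segment $[1,R]$
are disjoint, and their union has connected complement in $\mathbb{C}$. By
Runge's theorem, every function holomorphic near this union is a uniform limit of
polynomials on it. So there is a polynomial $\psi$ with
\[
\Big|\psi(u)-\frac{1}{u-1}\Big|\leq\frac{1}{64}\ \text{ on the disc},\qquad
\Big|\psi(u)-\frac{1}{2R}\Big|\leq\frac{1}{4R}\ \text{ on }[1,R].
\]
After averaging $\psi(u)$ with $\overline{\psi(\overline{u})}$, we may assume
that $\psi$ has real coefficients. The polynomial $P(u):=(u-1)\psi(u)$ depends
only on $a_{1}$ and $b$, and it satisfies
\[
P(1)=0,\qquad|1-P|\leq\frac{1}{32}\ \text{ on the disc},\qquad
\frac{u-1}{4R}\leq P(u)\leq1\ \text{ on }[1,R].
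\]
Let $j:=\lfloor L/\deg P\rfloor\geq c\log n$. Take $q(t):=Q_{j}(P(t/\theta))$,
with $Q_{j}$ from Lemma \ref{lemma2}. For $t=e^{-s}\in[\theta,1]$ we have
$t/\theta\in[1,R]$ and $t/\theta-1\geq a-s$. Lemma \ref{lemma2}(i) gives
\[
(t-\theta)q(t)^{2}\leq4R\,P(t/\theta)\,Q_{j}(P(t/\theta))^{2}
\leq4R\,j^{-2}e^{-j(a-s)/(4R)}.
\]
If $|z|=r$, then $z/\theta$ lies in the disc. By Lemma \ref{lemma2}(iii) and
(\ref{pars}), $\|q\|^{2}\leq(L+1)^{2}4^{-j}\leq Cn^{-c}$. Inserting both bounds
in (\ref{basic}) proves (\ref{cons}). \qed

\subsection{Proof of Theorem \ref{TH2}(i) (Upper bound)}
We stay on the event (\ref{E1})--(\ref{E2}). The function $\kappa(a,s)$ decreases
in $a$ and increases in $s$, and $\kappa(a,a)$ decreases in $a$. Moreover,
\[
\kappa(a,a)-\kappa(a,\sigma)=\frac{(b-a)(a-\sigma)}{(2b+g-a)(2b+g-\sigma)}
\leq\frac{a-\sigma}{b}.
\]
Therefore
\begin{equation}
\eta\leq C\min\big\{n^{-\kappa_{0}},\ n^{-\kappa_{1}+(a-\sigma)/b}\big\}.
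\label{eta}
\end{equation}
If $m=0$, then $\sigma=a$, and (\ref{basic}) with $q(t)=(t/\theta)^{L}$ gives
$a-\wh{a}\leq C\lambda\eta\leq C\lambda n^{-\kappa_{1}}$.

\step{Step 1: Reduction to $m\leq c_{0}\log n$.}
Let $c_{0}\in(0,1)$ be a constant to be chosen. If $m>c_{0}\log n$, then
$v_{n,m}\geq e^{-\kappa_{1}/(2c_{0})}(\log n)^{-2}$, and the claim follows from
Theorem \ref{TH1}. So let $1\leq m\leq c_{0}\log n$, and put
\[
\rho:=\max\{n^{-\kappa_{1}/(2m+1)},n^{-\kappa_{0}/(2m-1)}\},\qquad
D:=A\rho,\qquad h:=D/m^{2},
\]
where $A\geq1$ is another constant to be chosen. With
$x:=(\log n)/m\geq1/c_{0}$, we have $D\leq Ae^{-\kappa_{0}x/3}$ and
$LD/m\leq CAxe^{-\kappa_{0}x/3}$. Given $A$, we can therefore take $c_{0}$ so
small that
\begin{equation}
m\leq L,\qquad D\leq1,\qquad2LD\leq m.\label{small}
\end{equation}
The constants in Steps 2 and 3 use only (\ref{small}), and do not depend on $A$
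or $c_{0}$.

\step{Step 2: Damping the near contaminants and cancelling the others.}
List the values of $t/\theta-1$ at the atoms $t\neq\theta$ of $\mu$ as
$d_{1}\leq\dots\leq d_{m}$, adding zeros if there are fewer than $m$. Then
$a-\sigma\leq d_{m}\leq R-1$. Let $j$ be the largest index with
$d_{j}\leq hj^{2}$, or $j=0$ if there is none. Thus $d_{i}>hi^{2}$ for $i>j$.
Define
\[
\varphi(u):=Q_{j}\Big(\frac{u}{hj^{2}}\Big)\prod_{i=j+1}^{m}
\Big(1-\frac{u}{d_{i}}\Big),\qquad q(t):=(t/\theta)^{L-m}\varphi(t/\theta-1),
\]
where the factor $Q_{j}$ is omitted if $j=0$. Then $\deg q\leq L$ and
$q(\theta)=1$.

The polynomial $q$ vanishes at the atoms with index $i>j$. At an atom with index
$i\leq j$, we have $u:=d_{i}\leq hj^{2}$, and every factor of the product lies in
$[0,1]$. By Lemma \ref{lemma2}(i),
\[
(t-\theta)q(t)^{2}\leq u(1+u)^{2L}Q_{j}\Big(\frac{u}{hj^{2}}\Big)^{2}
\leq h\exp\Big\{2Lu-\frac{u}{hj}\Big\}\leq h,
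\]
because $2Lhj\leq2LD/m\leq1$. Hence
\begin{equation}
\int(t-\theta)q^{2}d\mu\leq Kh=KA\rho/m^{2}.\label{near}
\end{equation}

\step{Step 3: The norm of $q$.}
If $|z|=r$, then $u:=z/\theta-1$ satisfies $|u|\leq2$. Since $hi^{2}\leq D\leq1$
for $i\leq m$, Lemma \ref{lemma2}(ii) and the choice of $j$ give
\[
\Big|Q_{j}\Big(\frac{u}{hj^{2}}\Big)\Big|\leq\Big(\frac{11}{hj^{2}}\Big)^{j},
\qquad\Big|1-\frac{u}{d_{i}}\Big|\leq1+\frac{2}{d_{i}}\leq\frac{3}{hi^{2}}
\quad(i>j).
\]
So $|\varphi(u)|$ is bounded by a product of $m$ factors, the $i$th of which is
at most $11/(hi^{2})$. Put $d:=\max(d_{m},D)$. The last factor is at most $C/d$:
it equals $11/D$ with $d=D$ if $j=m$, and $1+2/d_{m}$ with $d=d_{m}$ if $j<m$.
Using $(m-1)!\geq m^{m-1}e^{-m}$, we get
$|\varphi(u)|\leq C^{m}D^{-(m-1)}d^{-1}$. By (\ref{pars}) with $l=m$,
\[
\|q\|^{2}\leq C^{m}D^{-(2m-2)}\,\eta/d^{2}.
\]
Let $d_{\ast}:=b(\kappa_{1}-\kappa_{0})>0$. If $d\geq d_{\ast}$, then (\ref{eta})
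gives $\eta/d^{2}\leq Cn^{-\kappa_{0}}$. Otherwise $d\in[D,d_{\ast}]$, and
(\ref{eta}) gives $\eta/d^{2}\leq Cn^{-\kappa_{1}+d/b}d^{-2}$. This bound is
convex in $d$, so it is largest at $D$ or at $d_{\ast}$. By (\ref{E2}) and
(\ref{small}), $n^{D/b}\leq e^{CLD}\leq C^{m}$. In both cases, for a constant
$C_{\ast}\geq1$,
\[
\|q\|^{2}\leq C_{\ast}^{m}\big\{n^{-\kappa_{1}}D^{-2m}
+n^{-\kappa_{0}}D^{-(2m-2)}\big\}\leq2C_{\ast}^{m}A^{-(2m-2)}\rho.
\]
The last inequality uses $n^{-\kappa_{1}}\leq\rho^{2m+1}$ and
$n^{-\kappa_{0}}\leq\rho^{2m-1}$.

\step{Step 4: Conclusion.}
Take $A^{2}=4C_{\ast}$, and then choose $c_{0}$ as in Step 1. Since
$4^{m-1}\geq m^{2}$, we obtain $\|q\|^{2}\leq2C_{\ast}\rho/m^{2}$. Together with
(\ref{near}) and (\ref{basic}), this gives
$a-\wh{a}\leq C\lambda\rho/m^{2}=C\lambda v_{n,m}$. \qed

\subsection{Proof of Theorem \ref{TH2}(ii) (Lower bound)}\label{lower}
Fix $\epsilon\in(0,1/2]$. Let $\Gb(x)=x^{-g}$ for $x\geq1$, with $Y=\infty$ if
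$g=0$. Fix an integer $\ell\geq0$ and $\omega\in\{0,1\}$. We construct two
mixtures (\ref{mix}), each with $\ell$ contaminants near the target and $\omega$
further contaminants of exponent $a_{0}$. Let $\sigma:=a_{1}$ if $\omega=0$, and
$\sigma:=a_{0}$ if $\omega=1$. For a small constant $c_{1}\in(0,1)$, put
\begin{gather*}
N:=2\ell+1,\qquad\tau:=\epsilon/32,\qquad\xi:=\tau/N^{2},\qquad
\beta:=\tfrac14\min(a_{1}-a_{0},\,b-a_{1}),\\
T:=\frac{\log n}{2b+g-\sigma},\qquad
\zeta:=c_{1}e^{-(b-a_{1})T}=c_{1}n^{-\kappa(a_{1},\sigma)},\qquad
D:=\beta\zeta^{1/N}.
\end{gather*}
Then $D\leq\beta$ and $DT\leq\beta Te^{-(b-a_{1})T/N}\leq N$. In particular,
$D\xi T\leq\tau$.

\step{Step 1: Matching moments at the level $e^{T}$.}
Let $\Pi_{0}$ and $\Pi_{1}$ be the measures of Lemma \ref{lemma3}. For $t\geq0$
and $i=0,1$, put
\[
E_{i}(t):=\int e^{-a_{1}t+Dx(t-T)}\,\Pi_{i}(dx),\qquad\Delta:=E_{1}-E_{0}.
\]
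Expanding the exponential gives
$\Delta(t)=e^{-a_{1}t}\sum_{k\geq N}e_{k}D^{k}(t-T)^{k}/k!$, where the moment
differences $e_{k}$ satisfy $|e_{k}|\leq1$. For $k\geq N$ we have
$D^{k}\leq\zeta\beta^{k}$. Hence $\Delta(T)=0$ and
\begin{equation}
|\Delta(t)|+|\Delta^{\prime}(t)|\leq C\zeta e^{-a_{1}t+\beta|t-T|}.\label{Delta}
\end{equation}
Since $\beta\leq b-a_{1}$, the right-hand side is at most $Cc_{1}e^{-bt}$ on
$[0,T]$.

\step{Step 2: The two mixtures.}
Let $E_{i}^{\ast}$ be the contribution to $E_{i}$ of the smallest atom of
$\Pi_{i}$. Thus
\[
E_{i}^{\ast}(t)=f_{i}\,e^{-(a_{1}-iD\xi)t},\qquad
\tfrac23\leq(1-8\tau)e^{-\tau}\leq f_{i}\leq1.
\]
Define the target and the contaminating tails, for $t\geq0$, by
\begin{align*}
\Fb_{i}(e^{t})&:=\tfrac34\big\{E_{i}^{\ast}(t)
-i\,\Delta(t)\mathbb{I}_{\{t\leq T\}}\big\},\\
\Fb_{c,i}(e^{t})&:=\frac{3(1-\epsilon)}{4\epsilon}
\{E_{i}(t)-E_{i}^{\ast}(t)\}+\frac{\omega}{4}e^{-a_{0}t}.
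\end{align*}
We have $-(E_{i}^{\ast})^{\prime}(t)\geq\frac23a_{0}e^{-a_{1}t}$. By Step 1, if
$c_{1}$ is small, then $\Fb_{i}$ is continuous, decreases to zero, and satisfies
$\Fb_{i}(1)\leq1$. The function $\Fb_{c,i}$ is a nonnegative combination of
powers, and $\Fb_{c,i}(1)\leq6\tau/\epsilon+1/4<1$. We complete all four
distributions by spreading their remaining mass uniformly on $(0,1)$.

The mixture $(1-\epsilon)F_{i}+\epsilon F_{c,i}$ satisfies (\ref{A}) with
$a=a_{1}-iD\xi$, with $1/4\leq w\leq1$, and with remainder at most
$Cc_{1}x^{-b}\leq Kx^{-b}$. Its measure $\nu$ has $\ell+\omega$ atoms in
$[a_{0},a)$ and mass at most $\epsilon$. Both mixtures therefore belong to
$\cP_{\ell+\omega}$. Their target exponents differ by
\begin{equation}
D\xi\geq\frac{\beta c_{1}\epsilon}{32}\,N^{-2}\,n^{-\kappa(a_{1},\sigma)/N}.
\label{sep}
\end{equation}

\step{Step 3: The mixtures cannot be distinguished.}
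Let $V_{i}(t)$ be the tail of the $i$th mixture at $e^{t}$. The mixtures coincide
on $(0,e^{T}]$, and
\[
V_{1}(t)-V_{0}(t)=\tfrac34(1-\epsilon)\Delta(t)\qquad(t>T).
\]
For $t>0$, both $V_{0}(t)$ and $|V_{0}^{\prime}(t)|$ are at least
$ce^{-\sigma t}$. In this step the constants may depend on $\epsilon$ if
$\omega=1$, but not if $\omega=0$. For $t>0$, the pair $(\log Z,\delta)$ has
density $|V_{i}^{\prime}(t)|e^{-gt}$ on $\{\delta=1\}$ and $gV_{i}(t)e^{-gt}$ on
$\{\delta=0\}$. By (\ref{Delta}) and $2\beta\leq a_{1}/2$, the chi-square
divergence between the two laws of one observation is
\begin{align*}
\int_{T}^{\infty}\Big\{\frac{(V_{1}^{\prime}-V_{0}^{\prime})^{2}}{|V_{0}^{\prime}|}
+g\frac{(V_{1}-V_{0})^{2}}{V_{0}}\Big\}e^{-gt}dt
&\leq C\zeta^{2}\int_{T}^{\infty}e^{-(2a_{1}+g-\sigma)t+2\beta(t-T)}dt\\
&\leq Cc_{1}^{2}e^{-(2b+g-\sigma)T}=Cc_{1}^{2}/n.
\end{align*}
The total variation distance between the laws of the two samples is thus at most
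$\frac12(e^{Cc_{1}^{2}}-1)^{1/2}$. Choose $c_{1}$ so that this is at most
$1-2\alpha$. The two error probabilities of any test then sum to at least
$2\alpha$. Hence, under one of the two mixtures, any estimator of $a$ errs by at
least $D\xi/2$ with probability at least $\alpha$. The two values of $\gamma_{1}$
differ by at least $D\xi/a_{1}^{2}$, so the argument applies to $\gamma_{1}$ too.

\step{Step 4: Choice of $(\ell,\omega)$.}
We apply (\ref{sep}). For $m=0$, take $(\ell,\omega)=(0,0)$. For
$1\leq m\leq\log n$, the choices $(m,0)$ and $(m-1,1)$ give the two terms of
(\ref{rate}). For $m>\log n$, take $(\lfloor\log n\rfloor,0)$. Then
$\log n\leq N\leq3\log n$, and (\ref{sep}) is at least
$c\,c_{1}\epsilon(\log n)^{-2}\geq c\,c_{1}\epsilon\,v_{n,m}$. \qed

\medskip
For $(\ell,\omega)=(0,1)$, the two contaminating distributions are identical, and
(\ref{sep}) is of order $n^{-\kappa(a_{1},a_{0})}$. Since $a_{0}<a_{1}$ are
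arbitrary in $(0,b)$, this and the case $(0,0)$ justify the comment after Theorem
\ref{TH3}.

\subsection{Proof of Theorem \ref{TH3} (Fixed mixtures)}\mbox{}

\step{Step 1: Proof of (i).}
The leading coefficient in (\ref{A}) is positive, because $\Fb_{\epsilon}\geq0$.
So $ce^{-\sigma j}\leq S_{j}\leq Ce^{-\sigma j}$, and Lemma \ref{lemma1} applies
with $a_{1}=a$. Hence (\ref{E1}) and (\ref{E2}) hold with the stated probability.
So does (\ref{sand}), whose derivation did not use the positivity of $\mu$.

Put $t_{0}:=\theta$, $w_{0}:=w$ and $t_{i}:=e^{-s_{i}}>\theta$ for $i\geq1$. Let
$k$ be the number of negative $w_{i}$. For $r\leq y\leq\theta$, (\ref{sand})
shows that $B_{y}(q)\geq0$ whenever $q$ vanishes at the $k$ points of negative
mass. Hence $\iota(y)\leq k$ on $[r,\theta]$.

Now consider the space of polynomials $q(t)=t^{L-m}\varphi(t)$ with
$\deg\varphi\leq m$. The values $q(t_{0}),\dots,q(t_{m})$ are coordinates on this
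space. By (\ref{pars}) and Lagrange interpolation,
\[
\|q\|^{2}\leq Cr^{2(L-m)}\sum_{i=0}^{m}\varphi(t_{i})^{2}
\leq C_{1}\eta\sum_{i=0}^{m}q(t_{i})^{2}
\]
for a constant $C_{1}$. On this space, (\ref{sand}) gives
\[
B_{y}(q)\leq\sum_{i=0}^{m}\{w_{i}(t_{i}-y)+2C_{1}\lambda\eta\}\,q(t_{i})^{2}.
\]
Here $\lambda\eta\leq Cn^{-\kappa(a,\sigma)}\log n\rightarrow0$. For $y=r$ and
large $n$, $k$ of the coefficients are negative, so $\iota(r)=k$. For
$y=\theta+3C_{1}\lambda\eta/w$ these $k$ coefficients are still negative, and so
is the one with $i=0$. Thus $\iota(y)\geq k+1$. We conclude that
$\theta\leq\wh{\theta}\leq\theta+3C_{1}\lambda\eta/w$, which gives
\begin{equation}
0\leq a-\wh{a}\leq C\lambda e^{-2L(b-a)}.\label{fixed}
\end{equation}
Together with (\ref{E2}), this proves (i).

\step{Step 2: Proof of (ii).}
Let $i_{\ast}$ be the largest $i$ with $b_{i}\leq b$. Condition (\ref{A}) holds
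with each $b_{i}\leq b$ in place of $b$. The constants in Lemma \ref{lemma1} and
in Step 1 are uniform over $[b_{0},b]$. We have $i_{\ast}=O(\log n)$, and each
good event fails with probability $O((\log n)^{-2})$. So, with probability
tending to one, (\ref{E2}) and (\ref{fixed}) hold for all $b_{i}$ with
$i\leq i_{\ast}$.

On this event, $0\leq L_{i}(a-\wh{a}_{0})\leq C(\log n)^{2}n^{-c}$. The length of
$I_{i}$ is therefore $(1+o(1))(\log n)^{2}e^{-2L_{i}(b_{i}-a)}$, uniformly in
$i\leq i_{\ast}$. By (\ref{fixed}), $a\in I_{i}$ for all $i\leq i_{\ast}$ when
$n$ is large. Both $a$ and $\wh{a}^{\ast}$ then lie in $I_{i_{\ast}}$. Since
$b-b_{i_{\ast}}\leq1/\log n$, (\ref{E2}) shows that this interval has length at
most $C(\log n)^{2}n^{-\kappa(a,\sigma)}$. \qed

\section{\textbf{Appendix A: Instrumental results}}

\begin{lemma}\label{lemma1}
Assume (\ref{B}). Suppose that, for some $K_{1}\geq1$ and
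$0<\sigma\leq a_{1}<b$,
\[
K_{1}^{-1}e^{-a_{1}j}\leq S_{j}\leq K_{1}e^{-\sigma j},\qquad
S_{j}\leq K_{1}e^{a_{1}(l-j)}S_{l}\qquad(0\leq j\leq l).
\]
For $\lambda>0$ and $n\geq n_{0}$, with probability at least
$1-C\lambda^{-2}-Cn^{-c}$,
\[
\frac{\log n}{2b+g-\sigma}-C\leq J\leq C\log n\qquad\text{and}\qquad
|\wh{S}_{j}-S_{j}|\leq\lambda r^{j}/8\quad(0\leq j<J).
\]
The constants depend only on $(a_{1},b,g,K,K_{1})$. They are uniform for $b$ in a
compact subset of $(a_{1},\infty)$.
\end{lemma}

\begin{proof}
Put $N_{j}:=\mathbf{E}k_{j}=nS_{j}\Gb(e^{j})$ and
$\Gamma_{j}:=(S_{j-1}/r^{j-1})^{2}\geq ce^{2(b-a_{1})j}$. Define
\[
J_{-}:=\min\{j\geq1:N_{j}<16\Gamma_{j}\},\qquad
J_{+}:=\min\{j\geq1:N_{j}<\Gamma_{j}/16\},\qquad l:=J_{+}-1.
\]
Then $J_{-}\leq J_{+}<\infty$. For $j=J_{-}$, condition (\ref{B}) and the bound
$S_{j-1}\leq CS_{j}$ give $n\leq CS_{j}e^{(2b+g)j}\leq Ce^{(2b+g-\sigma)j}$.
Hence $J_{-}\geq(\log n)/(2b+g-\sigma)-C$. In particular, $l\geq1$ for large $n$,
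and $n\geq N_{l}\geq\Gamma_{l}/16$. It follows that $l\leq C\log n$, and that
$N_{l}$ and $\Gamma_{l+1}$ are at least $cn^{c}$.

Let $\Lambda:=-\log\Fb_{\epsilon}$, and let $\wh{\Lambda}$ be its Nelson--Aalen
estimator. Write $\mathcal{Y}(u):=\#\{i:Z_{i}\geq u\}$. The process
$W(x):=\wh{\Lambda}(x)-\Lambda(\min(x,Z_{n:n}))$ is a square-integrable
martingale on bounded intervals, with
\[
\mathbf{E}W(x)^{2}=\int_{0}^{x}\mathbf{E}
\Big[\frac{\mathbb{I}_{\{\mathcal{Y}(u)>0\}}}{\mathcal{Y}(u)}\Big]d\Lambda(u);
\]
see \citet[Section IV.1]{ABGK93}. As $\mathcal{Y}(u)$ is binomial, the integrand
is at most
$2\mathbf{E}[1/(\mathcal{Y}(u)+1)]\leq2/\{n\Fb_{\epsilon}(u)\Gb(x)\}$. Since
$\int_{0}^{x}d\Lambda/\Fb_{\epsilon}\leq1/\Fb_{\epsilon}(x)$, we get
$\mathbf{E}W(e^{j})^{2}\leq2/N_{j}$.

Consider the following four events:
\begin{align*}
&\text{(a) }k_{j}\geq N_{j}/2\text{ for }1\leq j\leq l;&
&\text{(b) }k_{l+1}<\Gamma_{l+1}/8;\\
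&\text{(c) }\max_{0\leq j\leq l}|W(e^{j})|\leq1/2;&
&\text{(d) }\max_{0\leq j\leq l}r^{-j}S_{j}|W(e^{j})|\leq\lambda/16.
\end{align*}
By the inequalities of Chebyshev and Doob, (a), (b) and (c) fail with
probabilities at most $4l/N_{l}$, $16/\Gamma_{l+1}$ and $8/N_{l}$. Each of these
is at most $Cn^{-c}$. Event (d) fails with probability at most
$512\lambda^{-2}\sum_{j=0}^{l}U_{j}$, where
\[
U_{j}:=\frac{S_{j}^{2}}{r^{2j}N_{j}}=\frac{S_{j}}{nr^{2j}\Gb(e^{j})}
\leq K_{1}e^{-(2b-a_{1})(l-j)}U_{l},\qquad
U_{l}\leq\frac{\Gamma_{l}}{r^{2}N_{l}}\leq\frac{16}{r^{2}}.
\]
This probability is therefore at most $C\lambda^{-2}$.

Suppose that all four events occur. By (a), $Z_{n:n}>e^{l}$, so
$\wh{S}_{j}=S_{j}e^{-W(e^{j})}$ for $j\leq l$. By (c), the threshold
$(\wh{S}_{j-1}/r^{j-1})^{2}$ in (\ref{J}) lies in $[\Gamma_{j}/e,e\Gamma_{j}]$
for $j\leq l+1$. For $j<J_{-}$, (a) gives $k_{j}\geq8\Gamma_{j}$, so
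$J\geq J_{-}$. By (b), $J\leq l+1$. Finally, (c) and (d) give
$|\wh{S}_{j}-S_{j}|\leq2S_{j}|W(e^{j})|\leq\lambda r^{j}/8$ for $j\leq l$.
\end{proof}

\begin{lemma}\label{lemma2}
For every $j\geq1$ there is a real polynomial $Q_{j}$ of degree $j$, with
$Q_{j}(0)=1$, such that
\begin{enumerate}
\item[(i)] $xQ_{j}(x)^{2}\leq j^{-2}e^{-jx}$ for $0\leq x\leq1$;
\item[(ii)] $|Q_{j}(z)|\leq(3+4|z|)^{j}$ for $z\in\mathbb{C}$;
\item[(iii)] $|Q_{j}(z)|\leq2^{-j}$ for $|1-z|\leq1/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell:=\lfloor j/2\rfloor$, and let $T_{i}$ be the Chebyshev polynomials. Put
\[
\Phi(z):=\frac{1}{2\ell+1}\Big\{1+2\sum_{i=1}^{\ell}T_{i}(1-2z)\Big\},\qquad
Q_{j}(z):=(1-z)^{j-\ell}\Phi(z).
\]
Then $\Phi(0)=1$. The formula for the Dirichlet kernel gives
\[
\Phi(\sin^{2}\phi)=\frac{\sin((2\ell+1)\phi)}{(2\ell+1)\sin\phi}.
\]
So $x\Phi(x)^{2}\leq(2\ell+1)^{-2}\leq j^{-2}$ on $[0,1]$. Since
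$2(j-\ell)\geq j$, this proves (i). The recurrence
$T_{i+1}(u)=2uT_{i}(u)-T_{i-1}(u)$ gives $|T_{i}(u)|\leq(1+2|u|)^{i}$. Hence
$|\Phi(z)|\leq(3+4|z|)^{\ell}$, which proves (ii). If $|1-z|\leq1/32$, then
$|Q_{j}(z)|\leq32^{-(j-\ell)}8^{\ell}\leq4^{-(j-\ell)}\leq2^{-j}$.
\end{proof}

\begin{lemma}\label{lemma3}
Let $\ell\geq0$ be an integer, $0<\tau<1/8$ and $\xi:=\tau/(2\ell+1)^{2}$. There
are probability measures $\Pi_{0}$ and $\Pi_{1}$ on $[0,1]$, with $\ell+1$ atoms
each, whose moments agree up to order $2\ell$. Their smallest atoms are $0$ and
$\xi$ respectively, and each of these has mass at least $1-8\tau$.
\end{lemma}

\begin{proof}
For $\ell=0$, take point masses. For $\ell\geq1$, let
$z_{i}:=\sin^{2}(i\pi/(4\ell))\geq(i/(2\ell))^{2}$ for $0\leq i\leq2\ell$. Put
$e_{0}=e_{2\ell}=1/2$, and $e_{i}=1$ otherwise. We have
$\sum_{i}(-1)^{i}e_{i}\cos(ki\pi/(2\ell))=0$ for $0\leq k<2\ell$, and
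$1-2z_{i}=\cos(i\pi/(2\ell))$. Hence $\sum_{i}(-1)^{i}e_{i}f(z_{i})=0$ for every
polynomial $f$ of degree less than $2\ell$.

Apply this to $f(z)=\{\varphi(z)-\varphi(\xi)\}/(z-\xi)$, where
$\deg\varphi\leq2\ell$. It follows that the signed measure with masses
\[
h_{i}:=\frac{(-1)^{i}e_{i}}{z_{i}-\xi}\ \text{ at }z_{i},\qquad
-\sum_{i=0}^{2\ell}h_{i}\ \text{ at }\xi,
\]
annihilates all polynomials of degree at most $2\ell$. Here $h_{0}=-1/(2\xi)$.
Since $\xi\leq z_{1}/2$,
\[
\sum_{i\geq1}|h_{i}|\leq2(2\ell)^{2}\frac{\pi^{2}}{6}\leq4(2\ell+1)^{2}
=8\tau|h_{0}|.
\]
The mass at $\xi$ is thus positive. The negative part of the measure sits on
$0,z_{1},z_{3},\dots,z_{2\ell-1}$, and the positive part on
$\xi,z_{2},z_{4},\dots,z_{2\ell}$. The two parts have the same total mass, which
is at least $|h_{0}|$. Normalizing them gives $\Pi_{0}$ and $\Pi_{1}$.
\end{proof}

\begin{proposition}\label{prop1}
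Let $F_{\ast}$ be a continuous cdf on $(0,\infty)$ that has a density
$f(x)\geq cx^{-s-1}$ for large $x$, for some $c>0$ and $s<b$. For every
$\epsilon\in(0,1)$ and every $a^{\prime}\geq b$, one can write
$F_{\ast}=(1-\epsilon)F+\epsilon F_{c}$, where $F$ has tail index $1/a^{\prime}$
and $\epsilon\Fb_{c}(x)=\Fb_{\ast}(x)+O(x^{-b})$.
\end{proposition}

\begin{proof}
Choose $x_{0}$ so large that
$F_{\ast}(x_{0})\geq1-\epsilon\geq x_{0}^{-a^{\prime}}$ and
$f(x)\geq a^{\prime}x^{-a^{\prime}-1}$ for $x>x_{0}$. On $(x_{0},\infty)$, give
$(1-\epsilon)F$ the density $a^{\prime}x^{-a^{\prime}-1}$. On $(0,x_{0}]$, let it
be the multiple of $F_{\ast}$ that brings its total mass to $1-\epsilon$. The
multiplier lies in $[0,1]$. So $F_{\ast}-(1-\epsilon)F$ is a positive measure of
mass $\epsilon$, and its tail is $\Fb_{\ast}(x)-x^{-a^{\prime}}$ for $x>x_{0}$.
\end{proof}

\end{document}
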